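# Learning with a Rapidly Fluctuating Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the distribution of examples can move by $\gamma$ at each trial, the best achievable mistake probability for a target class of VC-dimension $d$ levels off at order $\sqrt{d\gamma}$. We ask whether this floor is caused by the speed of the change or by its direction. We let the distribution take random steps of any size, and use $\gamma$ to bound only its *trend*, the distance from the current distribution to the conditional mean of the next one. We give a strategy whose mistake probability at trial $t$ is $O(d^2\log^2(t/d)/t+d\sqrt\gamma\log(2/\gamma))$. The dependence on $t$ and $\gamma$ is optimal up to logarithms. In particular, if the distribution is a martingale, every class of finite VC-dimension can be learned with vanishing error. This holds although consistent strategies and one-inclusion graph strategies can be wrong half the time. The proof finds a labelling of the sample, not necessarily the true one, such that every function that fits it is accurate. We show that the rate $d^2/t$ is optimal for this statement, up to logarithms. We also extend the upper bound to noisy labels.

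## 1 INTRODUCTION

This paper concerns the prediction of a fixed function from examples whose distribution changes at random, possibly by a large amount at every trial. We want to know which part of the change limits the accuracy of a learner.

Bartlett [Bar92] introduced the model in which consecutive distributions differ by at most $\gamma$ on every set. He showed that the optimal mistake probability settles between $\Omega(d^{1/2}\gamma^{1/2})$ and $O(d^{2/3}\gamma^{1/3})$. Barve and Long [BL97] reduced the gap to a logarithmic factor, and Long [Lon99] proved that the lower bound has the correct order. In the construction behind that lower bound, probability flows steadily onto points that the learner has not seen.

Change need not have a direction of this kind. Consider a learner that classifies individuals sampled from an evolving population. Under neutral reproduction, the composition of the population can change greatly in one generation, but the expected frequency of each type stays the same. Only mutation and selection produce a systematic movement. We show that only the systematic movement produces an error floor. Random fluctuations of any size leave every class of finite VC-dimension learnable at rate $1/t$, up to logarithms.

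The earlier bounds that we know of do not give vanishing error here. Those of Mohri and Muñoz Medina [MM12] and Mazzetto and Upfal [MU23] depend on the discrepancy between past and present distributions, which can be close to 1 in our model. Those of Wu, Grama and Szpankowski [WGS23] and Aberlé, Quinn and Saday [AQS26] depend on the number of distributions or changes, which can be $t$. Without a trend, our examples are conditionally identically distributed in the sense of Berti, Pratelli and Rigo [BPR04]. They need not be exchangeable, which is the case treated by Pestov [Pes10].

The strategy we use is familiar. It keeps one function for each labelling of an initial sample, as in Buescher and Kumar [BK96], and applies exponential weights to these functions, as in Lazaric and Munos [LM09]. The usual analysis shows that the function kept for the true labelling is accurate. In our model that is false. We show instead that some other labelling works, and we find it by a random walk in the function class.

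Section 2 defines the model. Section 3 proves the upper bound. Section 4 shows that the two kinds of strategy studied in [Bar92] can fail, that the upper bound is false for partial functions, and that its factor $d^2$ is needed for our strategy. We do not know whether a different strategy can replace $d^2$ by $d$. Section 5 treats noisy labels, and Section 6 lists open problems.

## 2 DEFINITIONS AND NOTATION

Let $X$ be a standard Borel space, and let $F$ be a class of measurable functions from $X$ to $\{0,1\}$ with VC-dimension $1\le d<\infty$. To avoid questions of measurability, we take $F$ to be countable and fix an enumeration of it. The noise-free results extend to any class that has a countable subclass with the same restrictions to finite sets, such as the halfspaces. One runs the strategy on the subclass and adds the target to it in the analysis.

We write $P(g\ne h)$ for $P\{x:g(x)\ne h(x)\}$, and $\|P-Q\|$ for $\sup_A|P(A)-Q(A)|$. A sample $x_1,\dots,x_n$ partitions $F$ into *cells*: two functions lie in the same cell if they agree on the sample. For $n\ge d$, put
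$$D=D(n)=d\log_2(2en/d).$$
By Sauer's lemma (see [BEHW89]), a sample of at most $2n$ points has at most $2^D$ cells. Note also that $D\ge2$ and $2^{-D}\le D/n$.

### 2.1 THE TREND OF A DISTRIBUTION SEQUENCE

Let $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ be $\sigma$-fields, which together we call the *environment*. Let $P_i$ be a $\mathcal G_i$-measurable random distribution on $X$. Given the whole environment, the examples $x_1,x_2,\dots$ are independent, and $x_i$ has distribution $P_i$. Thus, as in [Bar92], the distributions do not react to the examples drawn.

**Definition 1 (Trend)** *Let $\bar P_{i+1}$ be the conditional mean distribution, $\bar P_{i+1}(A)=\mathbf E[P_{i+1}(A)\mid\mathcal G_i]$. The sequence $\langle P_i\rangle$ has trend at most $\gamma$, where $0\le\gamma\le1$, if*
$$\mathbf E\,\|\bar P_{i+1}-P_i\|\le\gamma\quad\text{for all }i.$$

The deterministic sequences with trend at most $\gamma$ are exactly Bartlett's $\gamma$-admissible sequences. The sequences with trend zero are the martingales.

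A random set or function is *known at time $i$* if it is determined, measurably, by $\mathcal G_i$, the first $i$ examples, and auxiliary randomness independent of everything else.

**Lemma 2** *If the trend is at most $\gamma$ and the set $A$ is known at time $i$, then for all $j\ge i$,*
$$|\mathbf E P_j(A)-\mathbf E P_i(A)|\le(j-i)\gamma .$$

**Proof** The set is also known at all later times, so it suffices to treat $j=i+1$. The conditional law of the first $i$ examples given the whole environment is $P_1\times\dots\times P_i$, which is $\mathcal G_i$-measurable. Hence $A$ and $P_{i+1}$ are independent given $\mathcal G_i$. By Fubini's theorem, $\mathbf EP_{i+1}(A)=\mathbf E\bar P_{i+1}(A)$, and Definition 1 applies. □

### 2.2 THE PREDICTION PROBLEM

At trial $t$, a prediction strategy receives $(x_1,f(x_1)),\dots,(x_{t-1},f(x_{t-1}))$ and $x_t$, and guesses $f(x_t)$. It may be randomized. It does not observe the distributions.

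**Definition 3 (Mistake Bound)** *For a strategy $Q$, let $M_{Q,F,\gamma}(t)$ be the supremum of the probability of a wrong guess at trial $t$, over all targets $f\in F$ and all sequences with trend at most $\gamma$. The probability is taken over the environment, the examples, and the strategy's random choices.*

## 3 UPPER BOUNDS

If $P_1$ were known and the trend were zero, learning would be easy. By Lemma 2, a function that approximates the target under $P_1$ keeps its expected accuracy forever, so a finite cover of $F$ would suffice. The difficulty is that the learner must build its cover from examples that already reflect the fluctuations. A function that fits them all may be wrong exactly where the distribution has recently concentrated.

### 3.1 EXISTENCE OF AN ACCURATE CELL

For a cell $V$ and a function $f$, let
$$\mathrm{Err}_f(V)=\{z\in X: h(z)\ne f(z)\text{ for some }h\in V\}.$$
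If this set has small probability, then every member of $V$ is accurate.

**Theorem 4** *Suppose the trend is at most $\gamma$ and $n\ge d$. Let $f$ be a fixed, or more generally $\mathcal G_1$-measurable, element of $F$. Then*
$$\mathbf E\min_V P_n(\mathrm{Err}_f(V))\le\frac{16D^2}{n}+2n\gamma,$$
*where the minimum is over the cells of $x_1,\dots,x_n$.*

We need a form of uniform convergence in which the reference function changes with time. The proof is the swapping argument of Vapnik and Chervonenkis [VC71], carried out one trial at a time as in sequential symmetrization [RST15].

**Lemma 5** *Let $x_1,\dots,x_n$ be independent, with fixed distributions $P_1,\dots,P_n$. Let $g_i:X\to\{0,1\}$ be determined by $x_1,\dots,x_{i-1}$. Then*
$$\mathbf E\sup_{h\in F}\ (3/2)^{\sum_iP_i(h\ne g_i)}\;2^{-|\{i:\,h(x_i)\ne g_i(x_i)\}|}\le2^D .$$

**Proof** Let $x'$ be an independent copy of the sample $x$. Let $a_i$ and $a_i'$ be the indicators of $h(x_i)\ne g_i(x_i)$ and $h(x_i')\ne g_i(x_i')$, with $g_i$ computed from $x$ in both cases. Since $1+p/2\ge(3/2)^p$ for $0\le p\le1$,
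$$\mathbf E\Big[\prod_i(3/2)^{a_i'}\Bigm| x\Big]\ge(3/2)^{\sum_iP_i(h\ne g_i)} .$$
So the expectation in the lemma is at most $\mathbf E\sup_h\prod_i(3/2)^{a_i'}(1/2)^{a_i}$.

Generate $x$ and $x'$ by drawing two points from each $P_i$ and tossing a fair coin to decide which is $x_i$. Condition on the $2n$ points. The supremum is at most a sum over $2^D$ or fewer fixed functions $h$.

Fix one of these functions and the first $i-1$ coins. Then $g_i$ is determined. If $h$ and $g_i$ disagree on neither point of the $i$th pair, the $i$th factor is 1. If they disagree on both, it is $3/4$. If they disagree on exactly one, it is equally likely to be $3/2$ or $1/2$. Each factor thus has conditional mean at most 1, so the product has mean at most 1. □

**Proof (of Theorem 4)** We construct a random walk $g_1,\dots,g_{n+1}$ in $F$, starting at $g_1=f$. Put $r=28D/n$. Given $g_i$, define
$$B_i=\{h\in F:\ h\text{ agrees with }g_i\text{ on }x_1,\dots,x_{i-1},\text{ and }P_i(h\ne g_i)\le r\},$$
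$$C_i=\{z\in X:\ h(z)\ne g_i(z)\text{ for some }h\in B_i\}.$$
So $C_i$ consists of the points whose label can be changed by a short move that preserves all earlier labels.

If $x_i\in C_i$, we say that the walk *branches* at trial $i$, and we toss an independent fair coin. On heads, $g_{i+1}$ is the first $h\in B_i$ with $h(x_i)\ne g_i(x_i)$. On tails, or if there is no branching, $g_{i+1}=g_i$. Both $C_i$ and $g_{i+1}$ are known at time $i$.

Let $K$ be the number of branchings, let $g=g_{n+1}$, and let $V$ be the cell of $g$. Later moves preserve earlier labels, so every member of $V$ agrees with $g_{i+1}$ on $x_1,\dots,x_i$. Let $U$ be the set of points on which two members of $V$ disagree. Then
$$\mathrm{Err}_f(V)\subseteq\{g\ne f\}\cup U.\tag{1}$$

*The walk seldom branches.* Fix the environment and the sample. By induction on $i$, the vector $(g(x_1),\dots,g(x_n))$ determines each $g_i$, the trials at which the walk branches, and the coins tossed there. Conversely, those coin values produce that vector. So each attainable vector has probability $2^{-K}$, where $K$ is the number of branchings it determines. The conditional mean of $2^K$ is therefore the number of attainable vectors. Hence
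$$\mathbf E\,2^K\le2^D.\tag{2}$$
Given the environment, $C_i$ is independent of $x_i$. Jensen's inequality now gives
$$\sum_{i=1}^n\mathbf EP_i(C_i)=\mathbf EK\le D.\tag{3}$$

*The walk stays close to $f$.* A move at trial $i$ has $P_i$-length at most $r$, and it occurs with probability $\mathbf EP_i(C_i)/2$. Therefore
$$\mathbf EP_i(g_{i+1}\ne f)\le\mathbf EP_i(g_i\ne f)+\frac r2\,\mathbf EP_i(C_i).$$
For $i<n$, Lemma 2 gives $\mathbf EP_{i+1}(g_{i+1}\ne f)\le\mathbf EP_i(g_{i+1}\ne f)+\gamma$. Summing these inequalities and using (3),
$$\mathbf EP_n(g\ne f)\le\frac{14D^2}{n}+n\gamma.\tag{4}$$

*Members of $V$ are close to the walk at most trials.* Define
$$W=\sup_{h\in V}\sum_{i=1}^nP_i(h\ne g_i).$$
If $h\in V$, then $h(x_i)\ne g_i(x_i)$ only when the walk moves at trial $i$, which happens at most $K$ times. Apply Lemma 5 conditionally on the environment and on the coins, one for each trial. This gives $\mathbf E[(3/2)^W2^{-K}]\le2^D$. By (2) and the Cauchy–Schwarz inequality, $\mathbf E(3/2)^{W/2}\le2^D$. Since $(3/2)^{7/2}>4$, Markov's inequality gives
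$$\Pr(W>7D)\le2^{-D}\le D/n.\tag{5}$$

*The set $U$ is small.* Suppose that $W\le7D=nr/4$, and let $z\in U$. Choose $h_0,h_1\in V$ with $h_0(z)=0$ and $h_1(z)=1$. Each of these functions has $P_i$-distance more than $r$ from $g_i$ for at most $n/4$ values of $i$. So both lie in $B_i$ for at least $n/2$ values of $i$. For each such $i$, one of them disagrees with $g_i$ at $z$, and hence $z\in C_i$. We have shown that
$$P_n(U)\le\mathbf 1[W>7D]+\frac2n\sum_{i=1}^nP_n(C_i).$$
By Lemma 2, $\mathbf EP_n(C_i)\le\mathbf EP_i(C_i)+(n-i)\gamma$. With (3) and (5), this gives
$$\mathbf EP_n(U)\le\frac{3D}{n}+n\gamma.\tag{6}$$
The theorem follows from (1), (4) and (6), because $3D\le2D^2$. □

The idea of charging disagreement to a limited capacity for shattering appears in Hanneke's work on active learning [Han12], and in [GHMS23]. Here the walk uses up that capacity by deliberately mislabelling a few examples.

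### 3.2 AN UPPER BOUND FOR THE COVERING STRATEGY

The *covering strategy* has parameters $n\ge d$ and $0<\eta\le1/2$. At a trial $t>2n$, it uses only the last $2n$ labelled examples. Renumber these as $(x_1,y_1),\dots,(x_{2n},y_{2n})$, so that the point to be classified is $x_{2n+1}$. The renumbered distribution sequence still has trend at most $\gamma$.

1. Form a set $H$ containing one function from each cell of $x_1,\dots,x_n$. Any rule based on the first $n$ examples may be used to choose these representatives.
2. For $j=n+1,\dots,2n$, let $\pi_j$ be the distribution on $H$ in which $h$ has weight proportional to $(1-\eta)^{|\{i:\,n<i<j,\ h(x_i)\ne y_i\}|}$.
3. Choose $j$ uniformly from this range, draw $h_j$ from $\pi_j$, and predict $h_j(x_{2n+1})$.

**Theorem 6** *If $d\le n\le(t-1)/2$ and $\eta=1/2$, the covering strategy $Q$ satisfies*
$$M_{Q,F,\gamma}(t)\le\frac{25D^2}{n}+6n\gamma .$$
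*Consequently, for every $t>2d$, a suitable choice of $n$ gives*
$$M_{Q,F,\gamma}(t)=O\left(\frac{d^2}{t}\log^2\frac td+d\sqrt\gamma\,\log\frac2\gamma\right).$$
*The implied constant is absolute, and the second term is absent when $\gamma=0$.*

We use the standard guarantee for exponential weights. It follows from Theorem 2 of [FS97] and the inequality $-\ln(1-\eta)\le\eta+\eta^2$ for $\eta\le1/2$.

**Lemma 7** *For every labelled sequence and every $h^*\in H$,*
$$\sum_{j=n+1}^{2n}\pi_j\{h:h(x_j)\ne y_j\}\le(1+\eta)\sum_{j=n+1}^{2n}\mathbf 1[h^*(x_j)\ne y_j]+\frac{\ln|H|}{\eta}.$$

**Proof (of Theorem 6)** Let $h^*\in H$ represent the first cell attaining the minimum in Theorem 4. This function is known at time $n$. By Lemma 2, for $n<j\le2n$,
$$\Pr(h^*(x_j)\ne f(x_j))\le\frac{16D^2}{n}+3n\gamma.\tag{7}$$
The function $h_j$ is known at time $j-1$. By Lemma 2 again, its mistake probability on $x_{2n+1}$ exceeds its mistake probability on $x_j$ by at most $n\gamma$. Average over $j$, and apply Lemma 7 with $\ln|H|\le D$. This gives
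$$\Pr(\text{mistake})\le\frac{1+\eta}{n}\sum_{j=n+1}^{2n}\Pr(h^*(x_j)\ne y_j)+\frac{D}{\eta n}+n\gamma.\tag{8}$$
Substituting (7) and $\eta=1/2$, and using $D\ge2$, proves the first bound.

For the second bound, take $n$ to be the smaller of $\lfloor(t-1)/2\rfloor$ and $\lceil d\gamma^{-1/2}\log_2(2/\gamma)\rceil$, treating the latter as infinite when $\gamma=0$. In both cases, $n\gamma=O(d\sqrt\gamma\log(2/\gamma))$. In the first case, $D^2/n=O(d^2\log^2(t/d)/t)$. In the second, $D=O(d\log(2/\gamma))$, so $D^2/n=O(d\sqrt\gamma\log(2/\gamma))$. □

For a random walk of distributions with unbiased steps of size $\beta$, Long's theorem bounds the limiting error by $O(\sqrt{d\beta})$. Theorem 6 shows that the optimal limiting error is zero, whatever the value of $\beta$.

## 4 LOWER BOUNDS

Our model contains Bartlett's, so his lower bound applies ([Bar92], Theorem 18). For $t\ge d\ge3$ and $\gamma\le1/d$, every strategy has
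$$M_{Q,F,\gamma}(t)=\Omega\big(d/t+\sqrt{d\gamma}\big).$$
Thus Theorem 6 has the optimal dependence on $t$ and $\gamma$, up to logarithms. The remaining lower bounds use sequences with trend zero.

### 4.1 CONSISTENT AND ONE-INCLUSION GRAPH STRATEGIES

Fix $t\ge2$ and $b\ge1$, and choose $w$ uniformly from $\{0,1\}^{tb}$. For $i\le t$, let $Z_i$ be uniform on the strings of length $tb$ that agree with $w$ in their first $(i-1)b$ bits. With $\mathcal G_i$ generated by those bits, $\langle Z_i\rangle$ has trend zero.

Draw $a_i$ from $Z_i$. Let $G$ be the event that, for every $i<t$, the string $a_i$ differs from $w$ in the $i$th block of $b$ bits. Then $\Pr(G)\ge1-t2^{-b}$. On $G$, the following holds.

> $(\ast)$ For $i<j\le t$, the longest common prefix of $a_i$ and $a_j$ is a prefix of $a_t$, and its length lies in $[(i-1)b,\,ib)$.

Recall that a one-inclusion graph strategy [HLW94] forms a graph on the restrictions of $F$ to a set $S$, consisting of recent examples and the test point. Two restrictions are adjacent if they differ at one point. The strategy orients the edges, using only $S$, so as to keep the largest out-degree small. When the observed labels leave an edge undecided, it predicts according to the head of that edge.

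**Proposition 8** *In each of the following cases, there are a class $F$ and a strategy $Q$ with $M_{Q,F,0}(t)\ge1/2$ for all $t\ge2$.*

*(a) $F$ has VC-dimension 2, and $Q$ predicts with a member of $F$ consistent with all previous examples.*

*(b) $F$ has VC-dimension 1, and $Q$ is a one-inclusion graph strategy that minimizes the largest out-degree and uses any prescribed positive number of recent examples.*

**Proof** The domain is the set of finite binary strings, and the target is the zero function. We use $\langle Z_i\rangle$ and let $b\to\infty$.

(a) Let $F$ contain the zero function and, for each string $v$, the indicator of the strings extending $v$. Any two of these sets are nested or disjoint, so no three points are shattered. Let $v$ be the prefix of $a_{t-1}$ of length $(t-2)b+1$, with its last bit complemented. The strategy uses the indicator for $v$ whenever it is consistent, which it is on $G$. The string $a_t$ extends $v$ with probability $1/2$.

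(b) Let $F$ contain the zero function and the indicators of single points. The graph is a star centred at zero. Among the pairs in $S$, take one with the longest common prefix, and let $z$ be its lexicographically smaller member. Direct the edge for $z$ away from the centre, and all other edges towards it. Every out-degree is at most 1, which is optimal. On $G$, the chosen pair is $\{a_{t-1},a_t\}$ by $(\ast)$. By symmetry, $z=a_t$ with conditional probability $1/2$, and the strategy then errs. □

Larsen, Pabbaraju and Shetty [LPS26] found a similar failure of one-inclusion graph strategies when an adversary inserts correctly labelled examples.

### 4.2 PARTIAL FUNCTIONS

One might hope to prove Theorem 6 by a better use of the permutation argument. The next result rules out any proof that uses only a permutation mistake bound.

A class of partial functions shatters a set if every labelling of the set is given by a member defined on all of it. Distributions must be supported on the domain of the target. The one-inclusion graph strategy keeps its permutation mistake bound for such classes (see [AHHM21]), so Bartlett's upper bound for slow drift holds for them too.

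**Theorem 9** *There is a class $F$ of partial functions on a countable domain, with VC-dimension at most 2, such that $M_{Q,F,0}(t)\ge1/2$ for every strategy $Q$ and every $t\ge2$.*

**Proof** We use two-party secret sharing at each node of a binary tree. Fix $L\ge1$ and a table $\phi:\{0,1\}^L\to\{0,1\}$. For each string $v$ of length less than $L$, let $O_v$ be the set of strings of length $L$ that do not extend $v$. Choose a key $\kappa_v:O_v\to\{0,1\}$, and define the shares
$$s_{v0}=\kappa_v,\qquad s_{v1}=\kappa_v\oplus\phi|_{O_v}.$$
For an address $a\in\{0,1\}^L$, let the point $x(a)$ consist of $a$ and the shares $s_u$ for all nonempty prefixes $u$ of $a$. The partial function $f_{\phi,\kappa}$ is defined only on these points, by $f_{\phi,\kappa}(x(a))=\phi(a)$. Let $F$ contain these functions for all $L$, $\phi$ and $\kappa$.

Three distinct points in the domain of one function have distinct addresses. Hence there is a $v$ such that one address extends $v0$, another extends $v1$, and the third lies in $O_v$. The first two points contain shares whose sum is $\phi|_{O_v}$. So all functions defined on the three points agree on the third, and the VC-dimension is at most 2.

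Now take $L=tb$, and let $P_i$ be the image of $Z_i$ under $a\mapsto x(a)$. For each $\phi$ and $\kappa$, this sequence has trend zero. Choose $\phi$ and $\kappa$ uniformly, and condition on an outcome of $w,a_1,\dots,a_t$ in $G$.

Consider the map that complements $\phi(a_t)$, and also complements $\kappa_v(a_t)$ whenever $v$ is not a prefix of $a_t$ and some $a_i$ extends $v1$. This is a measure-preserving involution. If $v$ is a prefix of $a_t$, then $a_t\notin O_v$, so neither share at $v$ changes. For any other $v$, at most one $a_i$ extends $v$, by $(\ast)$, and the share at $v$ held by $x(a_i)$ does not change.

The map therefore preserves all $t$ points and the first $t-1$ labels, and it reverses the last label. So $Q$ errs with probability $1/2$ on $G$. For some $\phi$ and $\kappa$, its mistake probability is at least $(1-t2^{-b})/2$. Let $b\to\infty$. □

### 4.3 THE DEPENDENCE ON THE DIMENSION

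Under a constant distribution, the worst function in the target's cell has expected error $O(D/n)$. Under a martingale, even the best cell can be worse by a factor of nearly $d$.

**Theorem 10** *For all $k\ge2$ and $n\ge k^2$, there are a class of VC-dimension $O(k\log n)$, a target $f$ in it, and a sequence with trend zero and $P_i=P_n$ for $i\ge n$, with the following property. With probability at least $0.9$, every cell of $x_1,\dots,x_n$ contains a function $h$ with $P_n(h\ne f)=k^2/(2n)$.*

**Proof** An *address* is a string of $n-1$ symbols from $\{1,\dots,20n\}$, followed by an end marker. Write $a[\lambda]$ for the prefix of $a$ of length $\lambda$. Let $\delta(a,v)$ be the first position at which addresses $a$ and $v$ differ, with $\delta(a,a)=n$.

Given a set $T$ of addresses, list the distinct values of $\delta(a,v)$, $v\in T$, in increasing order as $\lambda_1,\lambda_2,\dots$. If $a\in T$, continue the list by repeating $n$ indefinitely. Call $a[\lambda_j]$ the $j$th *node* of $a$ under $T$.

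A point is a triple $(a,j,s)$, where $a$ is an address, $0\le j\le k$ and $s\in\{0,1\}$. For a set $R$ of strings, let $h_{T,R}(a,j,s)=1$ exactly when $j\ge1$, the address $a$ has a $j$th node $u$ under $T$, and $s=\mathbf 1[u\in R]$. The class consists of all $h_{T,R}$ with $|T|\le k$ and $|R|\le10k$. The target is the zero function $h_{\emptyset,\emptyset}$.

The addresses of $N$ points have at most $Nn+1$ prefixes. The restriction of $h_{T,R}$ to the points is determined by which of these prefixes lie in $R$, and by the longest of them that each $v\in T$ extends. So there are at most $(Nn+2)^{11k}$ restrictions, and the VC-dimension is $O(k\log n)$.

Choose an address $w$ uniformly. For $i\le n$, the three components of a point are independent under $P_i$:

- The address is uniform among those that agree with $w$ in the first $i-1$ positions.
- The index $j$ takes each of the values $1,\dots,k$ with probability $k/n$, and is 0 otherwise.
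- The bit $s$ is uniform.

This sequence has trend zero. Under $P_n$ the address is always $w$, so $h_{T,R}$ has error $k^2/(2n)$ whenever $w$ has at least $k$ nodes under $T$.

Write $x_i=(a_i,j_i,s_i)$. With probability at least $0.95$, we have $\delta(a_i,w)=i$ for all $i\le n$. The probability that the nonzero $j_i$ contain a nondecreasing subsequence of length $q=8k$ is at most
$$\binom nq\binom{q+k-1}{q}\left(\frac kn\right)^q\le\left(\frac{ek}{q}\right)^q2^{q+k}=\left(2(e/4)^8\right)^k<0.01 .$$
Assume that the first event occurs and the second does not.

Take any $h=h_{T,R}$ in the class, and put $\Lambda=\{\delta(w,v):v\in T\}$. If $w\in T$ or $|\Lambda|=k$, then $h$ itself has the required error. Otherwise, put
$$T'=\{a_i:i\in\Lambda\cup\{n\}\}.$$
This set has at most $k$ elements and contains $a_n=w$. It remains to choose $R'$ so that $h'=h_{T',R'}$ agrees with $h$ on the sample.

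Let $m_i=|\{\lambda\in\Lambda:\lambda<i\}|$. Under both $T$ and $T'$, the first $m_i$ nodes of $a_i$ are the strings $w[\lambda]$ with $\lambda\in\Lambda$ and $\lambda<i$. Any later node has length at least $i$, so it is a prefix of no other address in the sample. If $i\notin\Lambda\cup\{n\}$, then $a_i$ has exactly $m_i+1$ nodes under $T'$, and no more than that under $T$. For all other $i$, it has infinitely many nodes under $T'$.

Start with $R'=R\cap\{w[\lambda]:\lambda\in\Lambda\}$. There are three cases for each $i$.

- If $j_i\le m_i$, then $h'(x_i)=h(x_i)$.
- If $j_i>m_i$ and $a_i$ has no $j_i$th node under $T'$, then it has none under $T$, and both values are 0.
- Otherwise, we obtain agreement by including the $j_i$th node in $R'$ or leaving it out. This choice affects no other example.

The third case arises only if $i\in\Lambda\cup\{n\}$ or $j_i=m_i+1$. Since $m_i$ is nondecreasing, fewer than $8k$ indices satisfy $j_i=m_i+1$. Hence $|R'|\le k+k+8k$, and $h'$ belongs to the class. □

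So the term $D^2/n$ in Theorem 4 is optimal up to a power of $\log n$. The same is true in Theorem 6 if representatives are arbitrary. Indeed, $x_n$ reveals $w$, so the covering strategy may choose from each cell a function with the largest error under $P_n$. Its mistake probability at trial $2n+1$ is then at least $0.45\,k^2/n$.

## 5 LEARNING FLUCTUATING NOISY PROBLEMS

We now drop the target function and let each $P_i$ be a random distribution on $X\times\{0,1\}$. The trend is defined as before, on this larger space. Write $\mathrm{er}_P(h)=P\{(x,y):h(x)\ne y\}$. The best function in $F$ can now change at every trial, so we compare the learner both with the best fixed function and with the best function for the current distribution.

**Theorem 11** *Suppose the joint distributions have trend at most $\gamma$. Run the covering strategy with $n\ge d$ and $\eta=\min\{1/2,\sqrt{D/n}\}$, guessing arbitrarily in the first $2n$ trials. Let $p_t$ be its mistake probability at trial $t$, and put*
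$$\Delta=2\sqrt{D/n}+24D^2/n+7n\gamma .$$
*Then, for every $t>2n$,*
$$p_t\le\inf_{f\in F}\mathbf E\,\mathrm{er}_{P_t}(f)+\Delta,\tag{9}$$
*and for every $m\ge1$,*
$$\frac1m\sum_{t=1}^m\Big(p_t-\mathbf E\inf_{f\in F}\mathrm{er}_{P_t}(f)\Big)\le\Delta+2n\gamma+\frac{2n}m.\tag{10}$$

**Proof** We may assume that $\eta=\sqrt{D/n}$, since otherwise $\Delta>1$. Fix $t>2n$, let $f$ be any $\mathcal G_{t-2n}$-measurable element of $F$, and put $\rho=\mathbf E\,\mathrm{er}_{P_t}(f)$. Renumber the trials as in Section 3.2.

The marginal distributions on $X$ have trend at most $\gamma$, so (7) still holds. By Lemma 2 on the joint space, $\Pr(f(x_j)\ne y_j)\le\rho+n\gamma$ for $n<j\le2n$. Hence
$$\Pr(h^*(x_j)\ne y_j)\le\rho+16D^2/n+4n\gamma .$$
The derivation of (8) also applies on the joint space. It gives $p_t\le\rho+\Delta$, and taking $f$ to be fixed proves (9).

Return to the original numbering, and put $o_t=\mathbf E\inf_f\mathrm{er}_{P_t}(f)$. Let $f$ be the first function whose error under $P_{t-2n}$ is within $\epsilon$ of the infimum. Lemma 2 gives $\rho\le o_{t-2n}+\epsilon+2n\gamma$. Letting $\epsilon\to0$, we obtain $p_t\le o_{t-2n}+\Delta+2n\gamma$. Sum this over $2n<t\le m$, and use $p_t\le1$ for the earlier trials, to get (10). □

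When $\gamma=0$, taking $n$ of order $m^{2/3}$ makes the right side of (10) tend to zero. On average, the learner then does as well as one that is told the current distribution at every trial.

When $\gamma>0$, put $\ell=\log_2(2/\gamma)$ and suppose that $\gamma(d\ell)^4\le1$. The choice $n=\lceil(d\ell/\gamma^2)^{1/3}\rceil$ gives $D=O(d\ell)$ and $\Delta=O((d\gamma\ell)^{1/3})$. Barve and Long [BL97] showed that $\gamma=O(\epsilon^3/d)$ is necessary for excess error $\epsilon$, even for deterministic sequences. So, for small trends, (9) is optimal in both $d$ and $\gamma$, up to a logarithmic factor.

## 6 CONCLUSIONS

We have separated the change in a distribution into a trend and a fluctuation, and shown that only the trend prevents a fixed target from being learned to arbitrary accuracy. For small $\epsilon$, a trend of order $\epsilon^2/(d^2\log^2(d/\epsilon))$ permits a mistake probability below $\epsilon$, however large the fluctuations are. A trend of order at most $\epsilon^2/d$ is necessary.

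A factor of $d$, and some logarithms, separate these conditions. Theorem 10 shows that the factor $d$ cannot be removed by a better analysis of arbitrary representatives. It does not exclude a strategy that chooses its representatives with care. We also do not know whether every class of finite VC-dimension admits error $O(1/t)$, without logarithms, when the trend is zero.

Finally, the covering strategy examines up to $2^D$ cells, which is polynomial in $n$ only when $d$ is fixed. Under slow drift, one call to a consistent hypothesis finder is enough. It is open whether polynomially many calls suffice under rapid fluctuation.
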